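# Identifiability and Reconstruction of Heterogeneous Linear Networks: Short Proofs from the Loop Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the recovery of the interconnection matrix of a network of known, possibly distinct, discrete-time linear systems. For networks whose measurements determine all node outputs, van Waarde, Tesi and Camlibel characterized identifiability of this matrix. They also proved that an identifiable matrix is the unique solution of a generalized Sylvester equation in the first $2n$ Markov parameters, where $n$ is the order of the network. We derive both results, in a few lines each, from the loop equation of the network. The same argument lowers $2n$ to $n+\nu$, where $\nu$ is the largest node order, and this number is optimal in the worst case. We also give a short proof of their characterization of identifiability for networks of identical single-input single-output (SISO) systems.

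## 1 Introduction

Topology identification asks which nodes of a dynamical network interact, and with what weights. Two questions arise: whether the input/output behavior determines the weights, and how to compute them when it does.

For heterogeneous linear networks with known nodes and an external output matrix of full column rank, both questions were answered by van Waarde, Tesi and Camlibel (2021), cited below as [WTC]. Their main results are an identifiability criterion [WTC, Thm. 2] and a reconstruction theorem [WTC, Thm. 10], which are proved separately. The first uses a resolvent calculation and a chain of matrix identities. The second uses an inductive expansion of the powers of a sum of matrices, followed by a minimal-counterexample comparison of the Markov parameters of two networks.

More general node models were studied by Zhou (2020) and by Zhou and Yin (2021), using Smith–McMillan forms and coprime factorizations. The latter paper also studies the set of indistinguishable interconnections. For networks of single integrators, Paré et al. (2013) examined the need for full state measurement, and Gill and Li (2026) described the networks that give equal outputs from every common initial state.

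Our goal is to obtain the results of [WTC] from a single observation: once the network transfer matrix is known, the loop equation is linear in the interconnection matrix. This viewpoint is not new. It underlies classical equation-error methods (Ljung, 1999), and it appears for other network models in Gonçalves and Warnick (2008) and Hendrickx et al. (2019). The condition $G\Delta H_Q=0$ to which it leads is also the one reached in [WTC]. What we add is the following.

1. We prove both main theorems from the loop equation. For the identifiability criterion, whose proof was already short, uniqueness of the solution of this equation replaces the calculations. The larger gain is in the reconstruction theorem. We observe that the Sylvester equation is the loop equation truncated at infinity, so that a degree count replaces both inductions. This count also gives the optimal worst-case number of Markov parameters.

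2. We settle the homogeneous SISO case by a commutation argument. It keeps the rank-one change of coordinates of [WTC], but needs no Sherman–Morrison formula, eigenvector computation, observability lemma or independence argument for powers of a transfer function.

No result of [WTC] is used in our proofs. Section 2 introduces the model, Section 3 treats identifiability, Section 4 treats reconstruction, and Section 5 concludes.

### Notation

We write $\otimes$ for the Kronecker product, $\bigoplus$ for the block diagonal sum, $\operatorname{col}$ for vertical stacking and $e_i$ for the $i$-th unit vector. Vectorization satisfies $\operatorname{vec}(UYV)=(V^\top\otimes U)\operatorname{vec}(Y)$. For a rational matrix $F(z)$, the *constant kernel* $\operatorname{cker}F$ consists of the real vectors $a$ with $F(z)a\equiv0$. Series expansions and the symbol $O(\cdot)$ refer to $z\to\infty$. We usually omit the argument $z$.

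## 2 Problem formulation

We use the model of [WTC]. Node $i\in\mathcal V=\{1,\dots,N\}$ is a real linear system $(A_i,B_i,C_i)$ of order $n_i$, with any number of inputs and outputs. Its transfer matrix is $G_i=C_i(zI-A_i)^{-1}B_i$. Put
$$
A=\bigoplus_i A_i,\quad B=\bigoplus_i B_i,\quad C=\bigoplus_i C_i,\quad G=\bigoplus_i G_i,
$$
and let $n=\sum_i n_i$ and $\nu=\max_i n_i$. The network is
$$
x(t+1)=Ax(t)+Bv(t),\qquad w(t)=Cx(t), \tag{1}
$$
$$
v(t)=Qw(t)+Ru(t),\qquad y(t)=Sw(t). \tag{2}
$$
Here $v$ and $w$ collect the node inputs and outputs, while $u$ and $y$ are the external input and output. The real matrices $A,B,C,R,S$ are known. The real *interconnection matrix* $Q$ is unknown, and its nonzero blocks $Q_{ij}$ are the weighted edges of the network.

Throughout, $X$ is a real matrix of the same size as $Q$. We write $\Delta=X-Q$ and denote the $i$-th block row of $\Delta$ by $\Delta_i$. With $X$ in place of $Q$, the transfer matrix from $u$ to $w$ is
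$$
H_X=C(zI-A-BXC)^{-1}BR .
$$

**Definition 1.** The matrix $X$ is *indistinguishable* from $Q$ if the two networks admit initial states from which they produce the same output $y$ for every input $u$. The topology is *identifiable* if this happens only for $X=Q$.

As is well known (cf. Grewal and Glover, 1976), indistinguishability is equivalent to $SH_X=SH_Q$. Indeed, the input $u=0$ shows that the two free responses agree, and subtracting them shows that the forced responses agree. For the converse, take zero initial states.

**Problem 1.** Decide when the topology is identifiable.

**Problem 2.** Compute $Q$ when the topology is identifiable.

## 3 Conditions for topological identifiability

The following table relates our statements to those of [WTC]. The main results are Theorems 1 and 4, and their proofs do not use the other two.

| Here | In [WTC] | Content |
|---|---|---|
| Thm. 1 | Thm. 2 | Criterion for $S$ of full column rank |
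| Thm. 2 | Thm. 3 | Condition that does not involve $Q$ |
| Thm. 3 | Thms. 5 and 7 | Criterion for homogeneous SISO networks |
| Thm. 4 | Thm. 10 | Reconstruction for $S$ of full column rank |

From zero initial state, the network with interconnection matrix $X$ obeys $w=Gv$ and $v=Xw+Ru$. Hence $H_X$ solves the *loop equation*
$$
H=G(XH+R). \tag{3}
$$
Since $I-GX\to I$ as $z\to\infty$, the rational matrix $I-GX$ is invertible. So $H_X=(I-GX)^{-1}GR$ is the only solution of (3). It follows that
$$
H_X=H_Q\iff H_Q=G(XH_Q+R)\iff G\Delta H_Q=0, \tag{4}
$$
where the second equivalence comes from subtracting $H_Q=G(QH_Q+R)$.

**Theorem 1.** *Let $S$ have full column rank. The topology is identifiable if and only if*
$$
\operatorname{cker}(G_i\otimes H_Q^\top)=\{0\}\quad\text{for all } i\in\mathcal V.
$$

**Proof.** As $S$ is injective, (4) shows that the topology is identifiable if and only if $G\Delta H_Q=0$ forces $\Delta=0$. The $i$-th block row of $G\Delta H_Q$ is $G_i\Delta_iH_Q$. It involves only $\Delta_i$, and its entries are those of $(G_i\otimes H_Q^\top)\operatorname{vec}(\Delta_i^\top)$. $\square$

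The equivalence (4) also yields a condition on the nodes alone.

**Theorem 2.** *For arbitrary $R$ and $S$, identifiability implies*
$$
\operatorname{cker}(G_i^\top\otimes G_j)=\{0\}\quad\text{for all } i,j\in\mathcal V. \tag{5}
$$
*The converse holds if $S$ has full column rank and $R$ has full row rank.*

**Proof.** The blocks of $G\Delta G$ are $G_j\Delta_{ji}G_i$, so (5) says that $G\Delta G=0$ forces $\Delta=0$. Put $V=QH_Q+R$. By (3), we have $H_Q=GV$, and hence $(I-QG)V=R$.

If $G\Delta G=0$, then $G\Delta H_Q=0$, and $Q+\Delta$ is indistinguishable from $Q$ by (4). This proves the first claim. If $R$ has full row rank, then so does the rational matrix $V$. In that case $G\Delta H_Q=0$ implies $G\Delta G=0$, and the converse follows from (4) and the injectivity of $S$. $\square$

Next, we consider *homogeneous SISO* networks, in which every node is the same SISO system, with transfer function $G_0$. Here identifiability can be decided for all $R$ and $S$.

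**Theorem 3.** *The topology of a homogeneous SISO network is identifiable if and only if $G_0\neq0$ and at least one of the following holds:*

*(i) $\operatorname{rank}S=N$ and $(Q,R)$ is controllable;*

*(ii) $\operatorname{rank}R=N$ and $(S,Q)$ is observable.*

**Proof.** If $G_0=0$, then $H_X=0$ for every $X$, and identifiability fails. Otherwise $H_X=(\lambda I-X)^{-1}R$ with $\lambda=1/G_0(z)$. Because $G_0$ is nonzero and strictly proper, $\lambda$ takes infinitely many values. Thus $SH_X=SH_Q$ holds identically in $z$ if and only if it holds identically in $\lambda$. We may therefore assume that $G_0=1/z$, so that $H_X=(zI-X)^{-1}R$.

Suppose that $\operatorname{rank}S=N$. By (4), the topology is identifiable if and only if $\Delta H_Q=\sum_{k\ge0}\Delta Q^kR\,z^{-k-1}$ vanishes only for $\Delta=0$. This is controllability of $(Q,R)$.

Suppose that $\operatorname{rank}R=N$. Transposing $S(zI-X)^{-1}R$ reduces this case to the previous one, so identifiability is equivalent to observability of $(S,Q)$.

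Finally, suppose that both ranks are less than $N$ and that the topology is identifiable. Choose nonzero real vectors $a,b$ with $Sa=0$ and $b^\top R=0$. Put $D=ab^\top$, scaling $a$ so that $T=I+D$ is invertible. Then $ST=S$ and $T^{-1}R=R$, whence
$$
SH_{TQT^{-1}}=ST(zI-Q)^{-1}T^{-1}R=SH_Q .
$$
Identifiability gives $TQT^{-1}=Q$, so $D$ commutes with $Q$. But then $DH_Q=(zI-Q)^{-1}DR=0$. By (4), $Q+D$ is indistinguishable from $Q$, a contradiction. $\square$

## 4 Topology identification approach

In this section $S$ has full column rank. Thus $w$ and $H_Q$ are obtained from $y$ and $SH_Q$ by applying a left inverse of $S$. All data are assumed to be exact.

### 4.1 Identification from Markov parameters

Let $M_\ell=C(A+BQC)^\ell BR$, so that
$$
H_Q=\sum_{\ell\ge0}M_\ell\, z^{-\ell-1},\qquad G=\sum_{\ell\ge0}CA^\ell B\,z^{-\ell-1}.
$$
Insert these series into the equation $H_Q=G(XH_Q+R)$ from (4). The coefficient of $z^{-1}$ is $CBR$ on both sides. Equating the next $r$ coefficients gives
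$$
M_\ell-CA^\ell BR=\sum_{k=0}^{\ell-1}CA^{\ell-1-k}B\,X\,M_k,\qquad \ell=1,\dots,r. \tag{6}
$$
When stacked, these equations are exactly the generalized Sylvester equation $K=\sum_{k=0}^{r-1}L_kXM_k$ of [WTC]. Here $K$ stacks the left-hand sides, and $L_k=\operatorname{col}(0,\dots,0,CB,\dots,CA^{r-1-k}B)$ begins with $k$ zero blocks.

**Theorem 4.** *Let $S$ have full column rank and let $r\ge n+\nu-1$. Then the solutions $X$ of (6) are precisely the matrices indistinguishable from $Q$. In particular, $Q$ is the unique solution if and only if the topology is identifiable.*

Since $\nu\le n$, this contains [WTC, Thm. 10], which assumes $S=I$ and $r\ge2n-1$.

**Proof.** By construction, $X$ solves (6) if and only if the residual
$$
E=G(XH_Q+R)-H_Q=G\Delta H_Q
$$
is $O(z^{-r-2})$. By (4), $X$ is indistinguishable from $Q$ if and only if $E=0$. So it suffices to show that $E=O(z^{-r-2})$ implies $E=0$.

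By Cramer's rule, the block row $E_i=G_i\Delta_iH_Q$ becomes a polynomial matrix when multiplied by
$$
\chi_i(z)=\det(zI-A_i)\,\det(zI-A-BQC).
$$
This factor has degree $n_i+n\le r+1$. If $E=O(z^{-r-2})$, the polynomial matrix $\chi_iE_i$ therefore tends to zero at infinity, and hence is zero. $\square$

**Remark 1.** The oscillator network in [WTC, Ex. 1] has ten nodes of order two. For it, Theorem 4 lowers the requirement from $r\ge39$ to $r\ge21$.

The next example shows that the bound on $r$ is optimal for every choice of node orders $n_1,\dots,n_N\ge1$.

**Example 1.** Connect the delay lines $G_j=z^{-n_j}$ in a path: let $Q_{j+1,j}=1$ for $j<N$, and let all other entries of $Q$ be zero. Take $R=e_1$ and $S=I$. Then
$$
H_Q=\operatorname{col}\big(z^{-n_1},z^{-n_1-n_2},\dots,z^{-n}\big).
$$
These entries are linearly independent over $\mathbb R$, so the topology is identifiable by Theorem 1. Now pick $i$ with $n_i=\nu$ and let $X=Q+e_ie_N^\top$. The residual is $E=z^{-n-\nu}e_i$. Hence $X\ne Q$ solves (6) whenever $r\le n+\nu-2$.

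### 4.2 Identification from a measured trajectory

In [WTC], the Markov parameters are first computed from a trajectory, using a theorem of Markovsky and Rapisarda (2008) that assumes controllability. This step can be skipped by writing the loop equation in the time domain. Given samples at $t=0,\dots,\tau-1$, consider the linear equations
$$
w(t)=CA^t\xi+\sum_{k=0}^{t-1}CA^{t-1-k}B\big(Xw(k)+Ru(k)\big),\qquad 0\le t<\tau, \tag{7}
$$
in the unknowns $X$ and $\xi\in\mathbb R^n$. The input is *persistently exciting of order $d$* if the matrix with columns $\operatorname{col}(u(t),\dots,u(t+d-1))$, $0\le t\le\tau-d$, has full row rank.

**Proposition 5.** *Let $S$ have full column rank and let the topology be identifiable. Consider a trajectory of (1)–(2) from any initial state, whose input is persistently exciting of order $n+\nu+1$. Then (7) is solvable, and every solution has $X=Q$.*

**Proof.** The pair $(Q,x(0))$ is a solution. Let $(X,\xi)$ be any solution, and subtract the two instances of (7). We find that a copy of node $i$, started at $\xi_i-x_i(0)$ and driven by $\Delta_iw$, has output $\eta(t)=0$ for $0\le t<\tau$.

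The series connection of the network and this copy has input $u$, transfer matrix $E_i$ and characteristic polynomial $\chi_i$. Eliminating its state by the Cayley–Hamilton theorem gives $\chi_i(\sigma)\eta=P(\sigma)u$, where $\sigma$ is the forward shift and $P=\chi_iE_i$. Both $\chi_i$ and $P$ have degree at most $n+\nu$. Thus $(P(\sigma)u)(t)=0$ for $0\le t<\tau-n-\nu$, and persistency of excitation forces $P=0$. As $i$ was arbitrary, $E=0$. By (4) and identifiability, $X=Q$. $\square$

## 5 Conclusions

We have derived the identifiability and reconstruction theorems of [WTC] from the loop equation. When $S$ has full column rank, a candidate matrix is indistinguishable from $Q$ exactly when its residual in that equation vanishes. The Sylvester equation sets the leading coefficients of the residual to zero, and a degree count shows that the first $n+\nu$ coefficients suffice.

Our results concern exact data. With noisy Markov parameters, a value of $r$ above $n+\nu-1$ may improve the estimate, and we have not studied how it should be chosen.

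## References

J. Gill and J. S. Li (2026). Output-equivalent linear dynamical systems and their implications for network identification. arXiv:2612.13989.

J. Gonçalves and S. Warnick (2008). Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks. *IEEE Transactions on Automatic Control*, 53(7).

M. S. Grewal and K. Glover (1976). Identifiability of linear and nonlinear dynamical systems. *IEEE Transactions on Automatic Control*, 21(6).

J. M. Hendrickx, M. Gevers and A. S. Bazanella (2019). Identifiability of dynamical networks with partial node measurements. *IEEE Transactions on Automatic Control*, 64(6). arXiv:1803.05885.

L. Ljung (1999). *System Identification: Theory for the User*, 2nd edition. Prentice Hall.

I. Markovsky and P. Rapisarda (2008). Data-driven simulation and control. *International Journal of Control*, 81(12).

P. E. Paré, V. Chetty and S. Warnick (2013). On the necessity of full-state measurement for state-space network reconstruction. *IEEE Global Conference on Signal and Information Processing*.

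[WTC] H. J. van Waarde, P. Tesi and M. K. Camlibel (2021). Topology identification of heterogeneous networks: Identifiability and reconstruction. *Automatica*, 123. arXiv:1909.11054. Theorem numbers refer to the arXiv version.

T. Zhou (2020). Structure identifiability of an NDS with LFT parametrized subsystems. arXiv:2005.13429.

T. Zhou and K. Yin (2021). Global structure identifiability and reconstructibility of an NDS with descriptor subsystems. arXiv:2107.01124.
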